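\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DL}{\mathrm{D}_{\mathrm L}}
\newcommand{\DP}{\mathrm{D}_{\mathrm P}}

\begin{document}

\title{Recursive Quickest Detection of a Rapidly Approaching Object}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of detecting an approaching object without storing past observations is studied. After the change point, the data form an exploding process: their densities increase in the likelihood ratio order. The known optimal algorithms for this model keep one statistic for every recent candidate change point. It is shown that a recursion on a single real number is asymptotically optimal for the criteria of Lorden and Pollak, however fast the signal grows. A recursion on three real numbers and a counter is shown to be within an additive constant of the minimax delay at every false alarm level. This holds for Pollak's criterion under arbitrary growth, and for Lorden's criterion when the information per observation is bounded. Finally, the ordering cannot be dropped. For an explicit family of weak Gaussian signals that can be detected with delay $n$, every asymptotically optimal detector needs $n^{1-\varepsilon}$ bits of memory. For nondecreasing signals in the same regime, $O(\log n)$ bits suffice.
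\end{abstract}

\section{Introduction}

In quickest change detection, observations arrive one at a time and their law changes at an unknown instant. An alarm should follow the change closely, while the mean time to a false alarm stays above a level $\gamma$. When the data are independent and identically distributed (i.i.d.) on each side of the change, Page's cumulative sum (CUSUM) algorithm \cite{page} is optimal \cite{lorden,moustakides}. It is also \emph{recursive}: it stores one number and updates it with one likelihood ratio.

The signal from a piece of debris or a missile is not i.i.d., because it grows as the object comes closer. Brucks, Banerjee, and Mishra \cite{bbm} modeled such signals by \emph{exploding processes}. They proved that their EX-CUSUM algorithm is first-order optimal when the information per observation has a finite limit, and they left the design of computationally efficient methods open.

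The difficulty is that the density of an observation depends on the \emph{age} of the change, that is, on the time since it occurred. Each candidate change point therefore has its own likelihood ratio, and a candidate that is behind now can lead later \cite{ltv}. First-order optimality of likelihood ratio rules is known for many time-varying signals \cite{ykp,ltv}. The standard way to limit their cost is to keep only the candidates in a sliding window \cite{wj,lai}. In the optimality theorems of Liang, Tartakovsky, and Veeravalli \cite{ltv}, and in the recent ones of Huang, Lee, and Xie \cite{hlx}, the window must be longer than the delay. Memory and work per observation then grow with $\gamma$. Recursive rules are known for a fixed number of transient phases, with one statistic per phase \cite{zfv}, and for robust formulations with an i.i.d.\ least favorable law \cite{hou}.

In this paper, we show that exploding processes need no window, and that general signals do.
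\begin{enumerate}
\item Under a second-moment condition, a CUSUM-type recursion on \emph{one real number} is first-order optimal for both Lorden's and Pollak's criteria (Theorem~\ref{thm:main1}). This covers all the processes for which EX-CUSUM is proved optimal in \cite{bbm}, and it allows arbitrary growth of the information. The error bound is non-asymptotic and uniform over the processes.
\item Under a condition comparing two divergences, a recursion on three real numbers and a counter attains Pollak's minimax delay \emph{up to an additive constant} (Theorem~\ref{thm:main2}). The constant depends neither on $\gamma$ nor on the growth of the signal. If the information is bounded, the excess in Lorden's criterion is also bounded.
\item Without the ordering, an asymptotically optimal detector may need almost as many bits as there are observations in the window (Theorem~\ref{thm:memory}). This holds even if it may randomize and has unlimited computing time.
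\end{enumerate}
Both conditions hold for all Gaussian, Poisson, and exponential models with nondecreasing means.

\section{Model and Problem Formulation}

\subsection{Data Model}

All densities are taken with respect to one $\sigma$-finite measure on $\mathbb R$, and are positive on the same set. We write $f_{-1}=g$ for the pre-change density.

\begin{definition}[\cite{bbm}]
Independent observations with densities $f_0,f_1,\dots$ form an \emph{exploding process} over $g$ if $f_{j+1}/f_j$ is nondecreasing for every $j\ge-1$.
\end{definition}

This property is assumed everywhere except in Section~\ref{sec:memory}. We also assume that some $f_j$ differs from $g$. Let $\E^j$ denote expectation over one observation with density $f_j$, and let $F_j^{-1}$ be its quantile function. Put
\begin{gather*}
z_j=\log\frac{f_j}{g},\qquad I_j=\E^j[z_j],\qquad G(m)=\sum_{j=0}^{m-1}I_j,\\
B(i,j)=-\log\int\sqrt{f_if_j},\qquad v_j=B(-1,j),\qquad \beta=v_0 .
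\end{gather*}
Thus $z_{-1}=0$, and $\beta>0$ means that $f_0\neq g$. By Jensen's inequality, $v_j\le I_j/2$. The following lemma collects the consequences of the ordering that we use.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] Each $z_j$ is a nondecreasing function, and $F_i^{-1}\le F_j^{-1}$ for $i\le j$.
\item[(b)] If $t\ge j\ge0$, then $\E^t[e^{-z_j}]\le1$, $\E^t[e^{-z_j/2}]\le e^{-v_j}$, and $\E^t[f_{j-1}/f_j]\le1$.
\item[(c)] If $-1\le t<j$, then $\E^t[f_j/f_{j-1}]\le 1$ and $\E^t[(f_j/f_{j-1})^{1/2}]\le e^{-B(j-1,j)}$.
\item[(d)] The sequences $I_j$ and $v_j$ are nondecreasing, and $B(i,j)\le v_j-v_i$ for $i\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because the likelihood ratio order is transitive and implies the stochastic order. The functions in (b) are nonincreasing, and equality holds at $t=j$. The functions in (c) are nondecreasing, and equality holds at $t=j-1$.

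For (d), we have $I_{j+1}\ge \E^{j+1}[z_j]\ge I_j$. A nonincreasing and a nondecreasing function of one variable are negatively correlated, so
\[
e^{-v_j}=\E^i\big[(g/f_i)^{1/2}(f_j/f_i)^{1/2}\big]\le e^{-v_i}e^{-B(i,j)}.\qedhere
\]
\end{proof}

Each of our two algorithms needs one condition, with a constant $\kappa\ge1$:
\begin{align}
\E^j[z_j^2]&\le\kappa\, I_j(1+I_j)<\infty &&\text{for all } j\ge0;\tag{V}\\
\E^i\big[(f_i/f_j)^{1/\kappa}\big]&\le e^{B(i,j)} &&\text{for all } -1\le i<j.\tag{R}
\end{align}
Neither condition restricts the growth of $I_j$; see Section~\ref{sec:examples}.

\subsection{Change Point Model}

Under $\Prob_\nu$, the observations $X_1,X_2,\dots$ are independent, $X_k$ has density $g$ for $k<\nu$, and $X_{\nu+t}$ has density $f_t$ for $t\ge0$. Under $\Prob_\infty$, there is no change.

Our benchmark is an oracle that knows $\nu$. Let $S_m=Z_0+\dots+Z_{m-1}$, where the $Z_j$ are independent and $Z_j$ has the law of $z_j$ under $f_j$. For $A>0$, put
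\[
T_A=\inf\{m\ge1:S_m\ge A\},\qquad \bar T(A)=\E[T_A].
\]

If $e^{M_t}$ is a supermartingale with $M_0=0$, Ville's inequality gives $\Prob(\sup_tM_t\ge x)\le e^{-x}$. The symbols $\cE,\cE_0,\cE_1,\dots$ will denote suprema of this kind. We use only that they are nonnegative and have mean at most one. For instance, after any finite stopping time $\sigma$,
\begin{equation}\label{eq:rise}
S_m-S_\sigma\ge 2\sum_{j=\sigma}^{m-1}v_j-2\cE\qquad\text{for all }m\ge\sigma,
\end{equation}
where $\cE$ has conditional mean at most one. If $\beta>0$, the time needed after $\sigma$ to gain a further amount $x\ge0$ therefore has conditional mean at most
\begin{equation}\label{eq:risetime}
1+(x+2)/(2\beta).
\end{equation}

\subsection{Problem Formulation}

For a possibly randomized stopping time $\tau\ge1$, the delays of Lorden \cite{lorden} and Pollak \cite{pollak} are
\[
\DL(\tau)=\sup_\nu\operatorname{ess\,sup}\E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
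\DP(\tau)=\sup_\nu\E_\nu[\tau-\nu+1\mid\tau\ge\nu].
\]
Here $\mathcal F_k$ is the history up to time $k$, and the second supremum is over $\nu$ with $\Prob_\infty(\tau\ge\nu)>0$. Clearly $\DP\le\DL$. Let $\DL^*(\gamma)$ and $\DP^*(\gamma)$ be the infima over all $\tau$ with $\E_\infty[\tau]\ge\gamma$, where $\gamma>1$. No limit on memory or computation is imposed in these infima.

The \emph{state} of an algorithm is what it retains about past observations. The densities, and constants computed from them in advance, are not part of the state.

\section{Candidate Algorithms: Self-Timed and Age-Tracking CUSUM}

The EX-CUSUM statistic at time $m$ is $\max_{k\le m}\sum_{l=k}^m z_{l-k}(X_l)$. Our algorithms instead guess one age $j$ from the past, and add $z_j(X)$ to one running sum. Choosing the post-change density from past data is a classical device for unknown parameters \cite{sparks,lp,xmx}. What is special here is an asymmetry. If the guess is too young, the increment is stochastically at least $Z_j$. Only guesses that are too old can destroy evidence.

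\subsection{The Self-Timed CUSUM Algorithm}

At age $m$, the oracle's sum is close to $G(m)$. The value $V$ of a CUSUM statistic is thus itself a clock, showing an age close to $G^{-1}(V)$. If the clock is too far ahead, the statistic already holds more evidence than the oracle is expected to have. This suggests the recursion $V\leftarrow(V+z_{G^{-1}(V)}(X))^+$. We use a version in which abrupt increases of $I_j$ are smoothed and large losses are truncated.

Let $A=\log\gamma$ and
\[
n=n_\gamma=\min\{m:G(m)\ge A\}.
\]
Choose an accuracy $\eta\in(0,1/10]$, put $b=\log(n/\eta^2)$, and suppose that
\begin{equation}\label{eq:eta}
\eta^4\min\{n,A\}\ge\kappa b^2 .
\end{equation}
Note that $b>4$. Define
\[
r_*=\frac{\eta A}{n},\qquad j_*=\min\{j:I_j\ge r_*\},\qquad q=3\kappa b\Big(1+\frac1{r_*}\Big),\qquad\theta=\frac\eta q .
\]
For real $x\ge j_*$, let
\[
r(x)=\inf_{j_*\le y\le x}I_{\lfloor y\rfloor}\,e^{\theta(x-y)},\qquad \Gamma(x)=\int_{j_*}^xr(y)\,dy .
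\]
Since $I_j$ is nondecreasing,
\begin{equation}\label{eq:r}
r_*\le r(x)\le I_{\lfloor x\rfloor},\qquad r(x)\le r(x+s)\le e^{\theta s}r(x)\quad(s\ge0).
\end{equation}

The \emph{self-timed CUSUM} starts from $V=0$. On receiving $X$, it sets $x=\Gamma^{-1}(V)$, $j=\lfloor x\rfloor$, and
\begin{equation}\label{eq:st}
V\leftarrow(V+\zeta)^+,\qquad \zeta=\max\Big\{\frac{r(x)}{I_j}\,z_j(X),\,-b\Big\}-e^{-b}.
\end{equation}
It stops at the first time $\tau_{st}$ at which $V\ge A$.

We allow $V$ to be rounded down to a multiple of $\eta r_*$ after each update. All results hold with or without this rounding. The rounded algorithm has at most $n/\eta^2+2$ states, including the alarm. Its update consists of one table lookup and one likelihood evaluation.

\subsection{The Age-Tracking CUSUM Algorithm}

The clock $\Gamma^{-1}(V)$ is noisy. To lose only a constant, we count the age exactly and correct the count when it is too large. Assume $\beta>0$, and put
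\[
c=\beta/4,\qquad C_0=(1-e^{-c})^{-1},\qquad A'=\log(C_0^2\gamma).
\]
The \emph{age-tracking CUSUM} has state $(W,Y,U,J)$, initially $(0,0,0,0)$. On receiving $X$, it performs the following operations in order.
\begin{enumerate}
\item $Y\leftarrow Y+z_0(X)-c$.
\item $W\leftarrow\max\{W+z_J(X),\,Y\}$.
\item $U\leftarrow U+z_{J-1}(X)-z_J(X)$. If $U>1$, set $U\leftarrow0$ and leave $J$ unchanged (a \emph{stall}). Otherwise set $J\leftarrow J+1$.
\item If $W<cJ$, set all four coordinates to zero (a \emph{reset}).
\end{enumerate}
It stops at the first time $\tau_{at}$ at which $W\ge A'$ after these operations. Every reachable state satisfies $W\ge cJ$, $Y\le W$, and $U\le1$. It also has $U=0$ if $J=0$.

Here $W$ is the evidence and $J$ is the guessed age. The statistic $U$ tests whether the change is younger than $J$. It is a one-sided relative of the delay-lock discriminator used in range tracking \cite{spilker}. By Lemma~\ref{lem:order}(c), comparing $J$ with $J-1$ has power against \emph{every} younger age. The statistic $Y$ prevents a wrong guess from causing a late reset.

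\section{Lower Bounds on the Performance}

\subsection{A Uniform First-Order Lower Bound}

We first give a non-asymptotic form of the change-of-measure argument of Lai \cite{lai}; see also \cite{ltv}.

\begin{lemma}\label{lem:quiet}
If $\E_\infty[\tau]\ge\gamma$ and $1\le m<\gamma$, then $\Prob_\infty(\tau<\nu+m\mid\tau\ge\nu)\le m/\gamma$ for some $\nu$.
\end{lemma}
\begin{proof}
Otherwise $\E_\infty[\tau]\le m\sum_{l\ge0}\Prob_\infty(\tau>lm)<m\sum_{l\ge0}(1-m/\gamma)^l=\gamma$.
\end{proof}

\begin{theorem}\label{thm:lb1}
Under \textup{(V)} and \eqref{eq:eta}, we have $\DP^*(\gamma)\ge(1-3\eta)n$.
\end{theorem}
\begin{proof}
Let $m=\lfloor(1-\eta)(n-1)\rfloor\ge(1-2\eta)n$. Since $I_j$ is nondecreasing and $G(n-1)<A$, we have $G(m)\le(1-\eta)A$ and $I_{m-1}\le A/(\eta n)$. By (V), $\operatorname{Var}(S_m)\le\kappa A(1+A/(\eta n))$. Chebyshev's inequality and \eqref{eq:eta} give
\[
\Prob\big(S_m>(1-\eta/2)A\big)\le4\kappa\Big(\frac1{\eta^2A}+\frac1{\eta^3n}\Big)\le\frac\eta2 .
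\]
Also $me^{-\eta A/2}\le ne^{-b}=\eta^2$, so $m<\gamma$. Let $\E_\infty[\tau]\ge\gamma$, and take $\nu$ from Lemma~\ref{lem:quiet}. Changing the measure on $X_\nu,\dots,X_{\nu+m-1}$ gives
\[
\Prob_\nu(\tau<\nu+m\mid\tau\ge\nu)\le e^{(1-\eta/2)A}\,m/\gamma+\eta/2\le\eta .
\]
Hence $\DP(\tau)\ge(1-\eta)m\ge(1-3\eta)n$.
\end{proof}

\subsection{A Lower Bound up to a Constant}

The next bound needs no moment condition. Its proof averages over change points with weights $\Prob_\infty(\tau\ge\nu)$, as is done for i.i.d.\ data in \cite{pt}.

\begin{theorem}\label{thm:lb2}
If $\beta>0$, then $\DP^*(\gamma)\ge\bar T(\log\gamma)-C$ for all $\gamma>1$, where $C$ depends only on $\beta$.
\end{theorem}
\begin{proof}
Let $\E_\infty[\tau]\ge\gamma$ and $\DP(\tau)<\infty$. Truncating $\tau$ does not increase $\DP$, so we may assume that $\E_\infty[\tau]<\infty$. Define a joint law of the change point and the data by
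\[
\Q(\nu=k,\ \cdot\ )=\Prob_k(\ \cdot\ \cap\{\tau\ge k\})/\E_\infty[\tau].
\]
Then $\E_{\Q}[\tau-\nu+1]\le\DP(\tau)$. Let
\[
L_{k,m}=\exp\sum_{l=k}^mz_{l-k}(X_l),\qquad \Lambda=\sum_{k\le\tau}L_{k,\tau}.
\]
A change of measure gives $\E_{\Q}[1/\Lambda]=1/\E_\infty[\tau]\le1/\gamma$.

We next compare $\Lambda$ with its true term $L_{\nu,\tau}$. For $k\le l$, the process $(L_{k,m}L_{l,m})^{1/2}$, $m\ge l-1$, is a $\Prob_\infty$-supermartingale by the Cauchy--Schwarz inequality. Therefore
\[
\E_\infty[(L_{k,\tau}L_{l,\tau})^{1/2};\tau\ge l]\le\E_\infty[L_{k,l-1}^{1/2};\tau\ge k]\le e^{-\beta(l-k)}\,\Prob_\infty(\tau\ge k).
\]
Since the square root is subadditive,
\[
\E_{\Q}\big[(\Lambda/L_{\nu,\tau})^{1/2}\big]\le\frac1{\E_\infty[\tau]}\,\E_\infty\Big[\sum_{k,l\le\tau}(L_{k,\tau}L_{l,\tau})^{1/2}\Big]\le\frac2{1-e^{-\beta}} .
\]
The deficit $\Delta=(\log\gamma-\log L_{\nu,\tau})^+$ is at most $\gamma/\Lambda+\log(\Lambda/L_{\nu,\tau})$. By Jensen's inequality,
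\[
\E_{\Q}[\Delta]\le1+2\log\frac2{1-e^{-\beta}}.
\]

Under $\Q$, the process $(\log L_{\nu,\nu+m-1})_m$ has the law of $(S_m)$. At $m=\tau-\nu+1$, it is short of $\log\gamma$ by $\Delta$. Now \eqref{eq:risetime} gives
\[
\bar T(\log\gamma)\le\DP(\tau)+1+(\E_{\Q}[\Delta]+2)/(2\beta).\qedhere
\]
\end{proof}

\section{Optimality of the Recursive Algorithms}

\subsection{Controlling the False Alarm}

\begin{theorem}\label{thm:fa}
We have $\E_\infty[\tau_{st}]\ge\gamma$ and $\E_\infty[\tau_{at}]\ge\gamma$. Moreover, for the age-tracking CUSUM and every $m\ge0$,
\begin{equation}\label{eq:cycles}
\begin{gathered}
\Prob_\infty(\tau_{at}>m)\ge e^{-cm},\\
\Prob_\infty(\text{no reset in the first $m$ updates})\le(m+1)e^{-\beta m}.
\end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
In \eqref{eq:st} we have $r(x)/I_j\le1$. By Jensen's inequality, the conditional $\Prob_\infty$-mean of $e^\zeta$ is at most $(1+e^{-b})\exp(-e^{-b})\le1$. Each excursion of $V$ from zero thus reaches $A$ with probability at most $1/\gamma$. It takes at least one observation, so $\E_\infty[\tau_{st}]\ge\gamma$.

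Now run the age-tracking CUSUM from the zero state with operation 4 omitted. After $m$ updates,
\begin{equation}\label{eq:unroll}
W=\max_{0\le k\le m}\Big\{-ck+\sum_{l\le k}z_0(X_l)+\sum_{k<l\le m}z_{J_{l-1}}(X_l)\Big\},
\end{equation}
where $J_{l-1}$ is the counter before $X_l$ arrives. Hence $e^W$ is bounded by the $\Prob_\infty$-martingale
\[
\sum_{k\ge0}e^{-ck}\exp\Big\{\sum_{l\le k\wedge m}z_0(X_l)+\sum_{k<l\le m}z_{J_{l-1}}(X_l)\Big\},
\]
whose mean is $C_0$. A cycle between resets therefore contains an alarm with probability
\[
p\le C_0e^{-A'}=(1-e^{-c})/\gamma.
\]
Thus $\Prob_\infty(\tau_{at}>m)\ge(1-p)^m$. This gives $\E_\infty[\tau_{at}]\ge\gamma$ and the first bound in \eqref{eq:cycles}.

If there is no reset, the right side of \eqref{eq:unroll} is nonnegative. Since $\E^{-1}[e^{z_j/2}]=e^{-v_j}\le e^{-\beta}$ for $j\ge0$, each of its $m+1$ terms is nonnegative with probability at most $e^{-\beta m}$.
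\end{proof}

\subsection{Delay Analysis of the Self-Timed CUSUM Algorithm}

We use the following conventions in this subsection and the next. Fix $\nu$ and a history up to time $\nu-1$ that contains no alarm. Expectations $\E$ are conditional on this history. \emph{Step} $t\ge0$ is the update that processes $X_{\nu+t}$. We realize this observation as
\[
\tilde X_t=F_t^{-1}(\xi_t),\qquad \xi_0,\xi_1,\dots\text{ i.i.d.\ uniform on }(0,1).
\]
A subscript $t$ on the state refers to its value just before step $t$. The recursions are continued after the alarm. The delay is the first $t$ at which the statistic is at or above its threshold.

Step $t$ is \emph{safe} if the guessed age $j$ is at most $t$, and \emph{premature} otherwise. In a safe step,
\begin{equation}\label{eq:couple}
z_j(\tilde X_t)\ge z_j(F_j^{-1}(\xi_t)),
\end{equation}
and the right side has the conditional law of $Z_j$. Comparisons of this kind are used in \cite{uvm,bbm}.

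\begin{theorem}\label{thm:st}
Under \textup{(V)} and \eqref{eq:eta}, we have $\DL(\tau_{st})\le(1+14\eta)n$.
\end{theorem}
\begin{proof}
We follow the clock $x_t=\Gamma^{-1}(V_t)$.

\emph{The clock reading at the threshold.} By \eqref{eq:eta},
\begin{equation}\label{eq:q}
\frac b\theta=\frac{qb}{\eta}=3\kappa b^2\Big(\frac1\eta+\frac n{\eta^2A}\Big)\le6\eta^2n\le\eta n .
\end{equation}
Since $r_*e^b\ge A$, the definition of $r$ gives $r(x+b/\theta)\ge\min\{I_{\lfloor x\rfloor},A\}$ for $x\ge j_*$. Hence
\[
\Gamma((1+2\eta)n)\ge\int_{j_*}^{(1+\eta)n}\min\{I_{\lfloor x\rfloor},A\}\,dx .
\]
We have $I_{n-1}\ge A/n$, so $j_*\le n-1$ and $G(j_*)\le\eta A$. If $I_{n-1}\ge A$, the interval $[n-1,n]$ contributes $A$ to the integral. Otherwise the integral is at least $G(n)-G(j_*)+\eta A\ge A$. In both cases,
\begin{equation}\label{eq:reading}
\Gamma^{-1}(A)\le(1+2\eta)n .
\end{equation}

\emph{One step of the clock.} Let $j=\lfloor x_t\rfloor$ and
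\[
u=\max\{z_j(\tilde X_t)/I_j,\,-b/r_*\}-2\eta,\qquad\phi(u)=\theta^{-1}\log(1+\theta u).
\]
Both $e^{-b}$ and the rounding error are at most $\eta r_*$. Thus $V_{t+1}\ge V_t+r(x_t)u$. By \eqref{eq:r}, for $s$ of either sign with $x+s\ge j_*$,
\[
\Gamma(x+s)\le\Gamma(x)+r(x)(e^{\theta s}-1)/\theta.
\]
Taking $s=\phi(u)$, we get $x_{t+1}\ge x_t+\phi(u)$. This is also true, trivially, when $x_t+\phi(u)<j_*$. Since $u\ge-q/3$, we have $\theta u\ge-1/2$, and so
\[
\phi(u)\ge u-\theta u^2,\qquad|\phi(u)|\le2|u|,\qquad\phi(u)\ge-q .
\]

In a safe step, let $u^\circ_t\le u$ be obtained by replacing $\tilde X_t$ with $F_j^{-1}(\xi_t)$. Given the past, $u_t^\circ$ has mean at least $1-2\eta$. By (V), its second moment is at most $2\kappa(1+1/r_*)+8\eta^2\le q/4$. Hence $\phi(u_t^\circ)$ has conditional mean at least $1-3\eta$ and conditional second moment at most $q$.

\emph{The whole path.} Let $M_t$ be the sum, over the safe steps $s<t$, of $\phi(u_s^\circ)$ minus its conditional mean. This is a martingale. If step $s$ is premature, then $x_s\ge s+1$, and so $x_{s+1}\ge s+1-q$. Start from the last premature step before $t$, or from $x_0\ge0$ if there is none. We obtain
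\[
x_t\ge(1-3\eta)t-q-2\max_{s\le t}|M_s| .
\]
Let $\sigma$ be the minimum of the delay and a positive integer $m$. Then $x_{\sigma-1}<\Gamma^{-1}(A)$. Doob's inequality gives $\E[\max_{s\le\sigma}M_s^2]\le4q\,\E[\sigma]$. By \eqref{eq:reading},
\[
(1-3\eta)\E[\sigma]\le(1+2\eta)n+q+1+4\sqrt{q\,\E[\sigma]} .
\]
The last term is at most $\eta\E[\sigma]+4q/\eta$. By \eqref{eq:q}, $q+1+4q/\eta\le2\eta n$. Thus
\[
\E[\sigma]\le\frac{1+4\eta}{1-4\eta}\,n\le(1+14\eta)n.
\]
Let $m\to\infty$.
\end{proof}

\subsection{Delay Analysis of the Age-Tracking CUSUM Algorithm}

Assume (R) and $\beta>0$. Let $(w,y,u,d)$ be the state before step $0$. The difference $J_t-t$ never increases. Hence the premature steps form an initial segment of time, they satisfy $J_t\le t+d$, and none of them follows a reset.

Let $R$ be the last $t$ for which step $t-1$ ends with a reset, with $R=0$ if there is none. Let $K$ be the number of stalls in safe steps, and put
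\[
B_t=\sum_{s<t,\ s\text{ premature}}B(s,J_s).
\]
The next lemma finds a copy of the oracle's sum inside the statistic $W$.

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item[(a)] If step $t-1$ ends with a reset, then $\sum_{s<t}z_{J_s}(\tilde X_s)\le ct$.
\item[(b)] $\E[R]\le(cd+y^-+2)/\beta$ and $\E[K]\le1+\E[R]$.
\item[(c)] There are a copy $(S_m)$ of the oracle's sum and a process $N(t)\ge t-R-K$, with $N(0)=0$ and increments in $\{0,1\}$, such that for all $t$
\[
W_t\ge S_{N(t)}-\kappa B_t-\kappa\cE_1-\cE_2+
\begin{cases}cd&\text{if no step $s<t$ ends with a reset},\\-cR&\text{otherwise}.\end{cases}
\]
Every premature step $s<t$ satisfies $s<N(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In step $s$, the quantity $W-cJ$ increases by at least $z_{J_s}(\tilde X_s)-c$, because a reset only raises it. It is nonnegative initially and is zero after a reset.

(b) Likewise, $Y-cJ$ increases by at least $z_0(\tilde X_s)-2c$. So if step $t-1$ ends with a reset, then
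\[
\sum_{s<t}(z_0(\tilde X_s)-2c)\le cd-y.
\]
Lemma~\ref{lem:order}(b) gives $\sum_{s<t}z_0(\tilde X_s)\ge2\beta t-2\cE_0$ for all $t$. Hence $\beta R\le cd+y^-+2\cE_0$.

Divide the safe steps into runs, each ending at a stall or a reset. Every run starts with $U=0$. For the first run, this is because either $d=0$ or the preceding step did not increase $J$. By Lemma~\ref{lem:order}(b), $e^U$ is a supermartingale within a run. So a run ends in a stall with conditional probability at most $1/e$. Let $K_m$ count the safe stalls in the first $m$ steps. At most $1+K_m+R$ runs start in these steps. Thus $\E[K_m]\le(1+\E[K_m]+\E[R])/e$, and the bound on $\E[K]$ follows as $m\to\infty$.

(c) Put $i_t=\min\{J_t,t\}$. Condition (R) gives
\begin{equation}\label{eq:regret}
\sum_{s<t}z_{J_s}(\tilde X_s)\ge\sum_{s<t}z_{i_s}(\tilde X_s)-\kappa B_t-\kappa\cE_1\qquad\text{for all }t.
\end{equation}
Call step $t$ \emph{fresh} if $i_t>i_s$ for all $s<t$. Let $N(t)$ count the fresh steps $s<t$. Since $i_0=0$ and $i_{t+1}\le i_t+1$, the values of $i_t$ at the successive fresh steps are $0,1,2,\dots$. Premature steps are fresh, which proves the last assertion of the lemma. After the last reset, the counter increases in every step except a stall. Also, a stall in a premature step $t$ leaves $J_{t+1}\ge t+1$. Hence $i_t\ge t-R-K$, and so $N(t)\ge t-R-K$.

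At the fresh step $t$ with $i_t=j$, define $Z_j=z_j(F_j^{-1}(\xi_t))$. Whether step $t$ is fresh is determined before $\xi_t$ is drawn. The uniform variables used here are therefore i.i.d., and $S_m=\sum_{j<m}Z_j$ is a copy of the oracle's sum. Apply \eqref{eq:couple} with $j=i_s$ to the fresh steps, and Lemma~\ref{lem:order}(b) to the others. This gives
\[
\sum_{s<t}z_{i_s}(\tilde X_s)\ge S_{N(t)}-\cE_2\qquad\text{for all }t.
\]
If there has been no reset, then $W_t\ge w+\sum_{s<t}z_{J_s}(\tilde X_s)$, and $w\ge cd$. Otherwise $W_t$ is at least the sum of these increments since the latest reset. By (a), the omitted increments add up to at most $cR$.
\end{proof}

A premature step can lose an arbitrarily large amount of evidence. We now show that the stalls allow only a few such steps, and that each is repaid by a few later observations, which are at least as informative.

\begin{theorem}\label{thm:state}
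The mean delay from the state $(w,y,u,d)$ is at most $\bar T(A')+C\psi$, where
\[
\psi=1+y^-+d^3(d+u^-)
\]
and $C$ depends only on $\beta$ and $\kappa$.
\end{theorem}
\begin{proof}
Let $h(i,j)=(1-e^{-B(i,j)})^{1/2}\le1$ be the Hellinger distance, and write $h_j=h(j-1,j)$.

Divide the premature steps into runs, each ending at a stall or a reset; the last run may be infinite. There are at most $d$ runs, since a stall lowers $J_t-t$ by one. Consider a run that starts with $U=u'$. Here $u'=u$ for the first run and $u'=0$ for the others. By Lemma~\ref{lem:order}(c), after each step of the run other than its final one,
\[
1\ge U\ge u'+2\sum_s B(J_s-1,J_s)-2\cE .
\]
The sum is over the steps of the run so far, and $\cE$ has conditional mean at most one at the start of the run. We have $h_j^2\le B(j-1,j)$, and the final step contributes at most $1$ to $\sum_s h_{J_s}^2$. Hence
\[
\E\Big[\sum_{s\text{ premature}}h_{J_s}^2\Big]\le3d+u^- .
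\]

In a premature step, the triangle and Cauchy--Schwarz inequalities give
\[
h(s,J_s)^2\le d\sum_{j=s+1}^{J_s}h_j^2.
\]
An index $j$ occurs in this sum for at most $d$ values of $s$. If it occurs at all, then either $j<d$ or $j$ is the value of the counter in some premature step. Therefore
\[
\Theta:=\sum_{s\text{ premature}}h(s,J_s)^2\qquad\text{satisfies}\qquad\E[\Theta]\le d^2(4d+u^-).
\]

Call a premature step \emph{costly} if $B(s,J_s)>1$. There are at most $2\Theta$ costly steps, say $s_1<s_2<\cdots$. The other premature steps contribute at most $2\Theta$ to $B_t$. By Lemma~\ref{lem:order}(d), a costly step $s$ contributes at most $v_{s+d}$.

Let $T$ be the first time that the sum $S$ of Lemma~\ref{lem:path} reaches $A'$. That lemma and \eqref{eq:rise} show that, whenever $N(t)=m\ge T$,
\begin{equation}\label{eq:repay}
W_t\ge A'+2\sum_{j=T}^{m-1}v_j-\Xi-\kappa\sum_{k:\,s_k<m}v_{s_k+d},
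\end{equation}
where $\Xi=cR+2\kappa\Theta+\kappa\cE_1+\cE_2+2\cE_3$.

Put $m_0=T+\lceil\Xi/\beta\rceil$ and $\ell=d+\lceil\kappa\rceil$. For $k=1,2,\dots$, as long as $s_k$ exists and $s_k<m_{k-1}$, put $m_k=m_{k-1}+\ell$. Let $m$ be the last number obtained. The indices $T\le j<m_0$ contribute at least $\Xi$ to the first sum in \eqref{eq:repay}. The block $m_{k-1}\le j<m_k$ contains at least $\kappa$ indices $j\ge s_k+d$, so it contributes at least $\kappa v_{s_k+d}$. Every costly step before $m$ has such a block.

Hence $W_t\ge A'$ as soon as $N(t)=m$. The delay is thus at most
\[
T+\lceil\Xi/\beta\rceil+2\ell\Theta+R+K .
\]
Take expectations, and use Lemma~\ref{lem:path}(b).
\end{proof}

For Lorden's criterion we need a bound that holds for every state. A large counter $d$ comes with evidence $w\ge cd$. When the information is bounded, this head start pays for the error in the age.

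\begin{theorem}\label{thm:bounded}
Suppose that $v_\infty=\sup_jv_j<\infty$. Put
\[
\omega(m)=\sum_{j=0}^{m-1}(v_\infty-v_j),\qquad C_*=\sup_{m\ge0}\,(\kappa\omega(m)-cm).
\]
Then $C_*<\infty$, and $\DL(\tau_{at})\le\bar T(A')+C(1+C_*)$, where $C$ depends only on $\beta$ and $\kappa$.
\end{theorem}
\begin{proof}
The constant $C_*$ is finite because $\omega(m)=o(m)$. Lemma~\ref{lem:order}(d) gives the two bounds
\[
B_t\le\omega(t),\qquad B_t\le\sum_{s\ge0}(v_{s+d}-v_s)=\omega(d).
\]
Lemma~\ref{lem:order}(b) gives $\sum_{s<t}z_{i_s}(\tilde X_s)\ge2\beta t-2\cE_4$ for all $t$. Suppose that step $t-1$ ends with a reset. By \eqref{eq:regret} and Lemma~\ref{lem:path}(a),
\[
ct\ge2\beta t-2\cE_4-(C_*+ct)-\kappa\cE_1 .
\]
Thus $\E[R]\le(C_*+2+\kappa)/\beta$, whatever the initial state.

Before the first reset, we have $\kappa B_t-cd\le C_*$. After it, we have $\kappa B_t\le\kappa\omega(R)\le C_*+cR$. In both cases, Lemma~\ref{lem:path}(c) gives
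\[
W_t\ge S_{N(t)}-C_*-2cR-\kappa\cE_1-\cE_2 .
\]
With $T$ as in the previous proof, \eqref{eq:rise} shows that the delay is at most
\[
T+\big\lceil(C_*+2cR+\kappa\cE_1+\cE_2+2\cE_3)/\beta\big\rceil+R+K .
\]
Take expectations, and use $\E[K]\le1+\E[R]$.
\end{proof}

\subsection{Asymptotic Optimality of the Two Algorithms}

We can now state the main results.

\begin{theorem}\label{thm:main1}
For every exploding process satisfying \textup{(V)}, and all $\gamma$ and $\eta\le1/10$ satisfying \eqref{eq:eta}, we have $\E_\infty[\tau_{st}]\ge\gamma$ and
\[
(1-3\eta)n_\gamma\le\DP^*(\gamma)\le\DL^*(\gamma)\le\DL(\tau_{st})\le(1+14\eta)n_\gamma .
\]
In particular, for every fixed such process, the self-timed CUSUM with $\eta=\min\{n_\gamma,\log\gamma\}^{-1/5}$ is asymptotically optimal for both criteria as $\gamma\to\infty$.
\end{theorem}
\begin{proof}
The inequalities follow from Theorems~\ref{thm:lb1}, \ref{thm:fa}, and \ref{thm:st}. For a fixed process, $n_\gamma\to\infty$ because each $I_j$ is finite. Also $n_\gamma=O(\log\gamma)$, because $I_j$ is nondecreasing and eventually positive. The stated $\eta$ therefore tends to zero and satisfies \eqref{eq:eta} for large $\gamma$.
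\end{proof}

For a fixed process with bounded $I_j$, first-order optimality can also be approached by an ordinary CUSUM tuned to a distant $f_j$. The substance of Theorem~\ref{thm:main1} is that it allows unbounded and irregular growth, and signals that depend on $\gamma$. The next theorem goes beyond the first order.

\begin{theorem}\label{thm:main2}
For every exploding process satisfying \textup{(R)} with $\beta>0$, and every $\gamma>1$, we have $\E_\infty[\tau_{at}]\ge\gamma$ and
\[
\DP(\tau_{at})\le\DP^*(\gamma)+C,
\]
where $C$ depends only on $\beta$ and $\kappa$. If $\sup_jv_j<\infty$, and in particular if $\sup_jI_j<\infty$, then also
\[
\DL(\tau_{at})\le\DP^*(\gamma)+C(1+C_*)\le\DL^*(\gamma)+C(1+C_*).
\]
\end{theorem}
\begin{proof}
Throughout, $C$ denotes constants depending only on $\beta$ and $\kappa$. Theorem~\ref{thm:lb2} and \eqref{eq:risetime} give $\bar T(A')\le\DP^*(\gamma)+C$. The second assertion now follows from Theorem~\ref{thm:bounded}.

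Let $\psi_k$ be the function $\psi$ of Theorem~\ref{thm:state}, evaluated at the state after $k$ observations. For the first assertion, it suffices to show that $\E_\infty[\psi_k\mid\tau_{at}>k]\le C$ for all $k$.

Let $\mathcal A_l$ be the event that $\tau_{at}>l$ and update $l$ ends with a reset, with $\mathcal A_0$ the sure event. Let $\mathcal N_m$ be the event that there is no reset in the first $m$ updates. Resets are regeneration times under $\Prob_\infty$. Hence
\[
\E_\infty[\psi_k;\tau_{at}>k]\le\sum_{m=0}^k\Prob_\infty(\mathcal A_{k-m})\,\E_\infty[\psi_m;\mathcal N_m].
\]
By \eqref{eq:cycles}, we also have $\Prob_\infty(\tau_{at}>k)\ge\Prob_\infty(\mathcal A_{k-m})e^{-cm}$. Thus
\begin{equation}\label{eq:renewal}
\E_\infty[\psi_k\mid\tau_{at}>k]\le\sum_{m\ge0}e^{cm}\,\E_\infty[\psi_m;\mathcal N_m].
\end{equation}

To bound the summands, run the algorithm for $m$ updates with operation 4 omitted. Then $J\le m$. Condition (R) with $i=-1$ gives $\E^{-1}[e^{-z_0/\kappa}]\le e^\beta$, so $\E_\infty[(Y^-)^2]\le Cm^2$. By Lemma~\ref{lem:order}(c), an update raises the mean of $e^{-U}$ only through a stall, and then by at most one. So $\E_\infty[e^{-U}]\le m+1$, and $\E_\infty[(U^-)^2]\le2(m+1)$. Consequently,
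\[
\E_\infty[\psi_m^2;\mathcal N_m]\le C(m+1)^8.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:cycles}, the $m$th term in \eqref{eq:renewal} is at most $C(m+1)^{9/2}e^{-\beta m/4}$. The series converges.
\end{proof}

\subsection{Gaussian, Poisson, and Exponential Examples}\label{sec:examples}

In each example below, the means are arbitrary nondecreasing sequences. By Jensen's inequality, (R) holds with $\kappa=8$ whenever
\begin{equation}\label{eq:chi}
\int f_i^2/f_j\le e^{8B(i,j)}\qquad(i<j).
\end{equation}

Let $g=\mathcal N(0,1)$ and $f_j=\mathcal N(\mu_j,1)$ with $0\le\mu_0\le\mu_1\le\cdots$. Then $\E^j[z_j^2]=2I_j+I_j^2$, so (V) holds with $\kappa=2$. Both sides of \eqref{eq:chi} equal $e^{(\mu_j-\mu_i)^2}$. This covers the bounded means of \cite{bbm} and the exponentially growing means of \cite{ltv}. To have $\beta>0$ in Theorem~\ref{thm:main2}, one takes $\nu$ to be the first time at which the mean is positive.

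For Poisson data with means $0<\lambda_{-1}\le\lambda_0\le\cdots$, we have
\[
\log\int\frac{f_i^2}{f_j}=\frac{(\lambda_j-\lambda_i)^2}{\lambda_j}\le4\big(\sqrt{\lambda_j}-\sqrt{\lambda_i}\big)^2=8B(i,j).
\]
For exponential data, let $\varrho\ge1$ be the ratio of the means of $f_j$ and $f_i$. Then
\[
\int\frac{f_i^2}{f_j}=1+\frac{(\varrho-1)^2}{2\varrho-1}\le\Big(1+\frac{(\varrho-1)^2}{4\varrho}\Big)^4=e^{8B(i,j)}.
\]
In both families, $\E^j[z_j^2]/(I_j(1+I_j))$ is a continuous function of the post-change mean. It has finite limits at the pre-change mean and at infinity. So (V) holds with a constant depending only on $g$.

\section{A Memory Lower Bound for Signals That Are Not Monotone}\label{sec:memory}

A \emph{detector with $s$ bits} has at most $2^s$ states. One of them is absorbing and signals the alarm. The new state may be any measurable function of the time, the old state, the new observation, and fresh independent randomness.

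Consider nondecreasing Gaussian signals, allowed to depend on $\gamma$, for which $n_\gamma\to\infty$ and $n_\gamma$ is at most a fixed power of $\log\gamma$. The choice of $\eta$ in Theorem~\ref{thm:main1} still satisfies \eqref{eq:eta} for large $\gamma$. So the rounded self-timed CUSUM is asymptotically optimal with at most $2\log_2n_\gamma$ bits. We show that, without monotonicity, the same regime can require exponentially more.

We use the Rudin--Shapiro signs $\epsilon_j\in\{-1,1\}$. By \cite{rudin}, they satisfy
\begin{equation}\label{eq:rs}
\Big|\sum_{j=0}^{m-1}\epsilon_je^{\mathrm{i}jx}\Big|\le5\sqrt m\qquad\text{for all }m\ge1,\ x\in\mathbb R .
\end{equation}
Fix $a\ge0$ and $p>8$. With $A=\log\gamma$ and $N=\lceil A^p\rceil$, let
\begin{equation}\label{eq:signal}
g=\mathcal N(0,1),\qquad f_j=\mathcal N\Big(\frac{a+\epsilon_j}{\sqrt N},\,1\Big),\qquad n=\frac{2AN}{1+a^2}.
\end{equation}
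For $a=2$, every $f_j$ dominates $g$ in the likelihood ratio order. Only the ordering among the $f_j$ is missing.

Different change points shift the signs in nearly orthogonal directions. The next lemma says that a short message cannot respond to many such directions. The principle is that of the ``hide-and-seek'' lower bounds for learning with limited memory \cite{shamir,ds}.

\begin{lemma}\label{lem:message}
Let $u_1,\dots,u_M\in\mathbb R^N$ satisfy $|u_k|\le1$ and $|\sum_k\alpha_ku_k|\le\rho|\alpha|$ for all $\alpha\in\mathbb R^M$. Let $\Pi$ be a randomized function of $X\in\mathbb R^N$ with at most $2^s$ values. Let $\pi_k$ be its law when $X\sim\mathcal N(u_k,\mathrm{Id})$, and $\pi_0$ its law when $X\sim\mathcal N(0,\mathrm{Id})$. Then, for every $\lambda>0$,
\[
\frac1M\sum_{k=1}^M\|\pi_k-\pi_0\|_{\mathrm{TV}}\le\frac e\lambda+\lambda\rho\sqrt{\frac sM}.
\]
\end{lemma}
\begin{proof}
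Take expectations with $X\sim\mathcal N(0,\mathrm{Id})$. Let $L_k=\exp(\langle u_k,X\rangle-|u_k|^2/2)$ and $\bar L_k=\min\{L_k,\lambda\}$. Then $\E[L_k-\bar L_k]\le\E[L_k^2]/\lambda\le e/\lambda$.

For each value $\iota$ of the message, let $\sigma_{k\iota}$ be the sign of $\E[\bar L_k-\E\bar L_k;\Pi=\iota]$. Put
\[
\Phi_\iota(X)=\frac1M\sum_k\sigma_{k\iota}(\bar L_k-\E\bar L_k).
\]
Since $\pi_k(\iota)-\pi_0(\iota)=\E[L_k-1;\Pi=\iota]$, we have
\[
\frac2M\sum_k\|\pi_k-\pi_0\|_{\mathrm{TV}}\le\frac{2e}\lambda+\E[\Phi_\Pi(X)]\le\frac{2e}\lambda+\E\big[\max_\iota\Phi_\iota(X)\big].
\]
Almost everywhere, the gradient of $\Phi_\iota$ is $M^{-1}\sum_k\alpha_ku_k$ with $|\alpha_k|\le\lambda$. So $\Phi_\iota$ is centered and has Lipschitz constant at most $\lambda\rho/\sqrt M$.

A centered $\ell$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\E[e^{x\Phi}]\le e^{x^2\ell^2/2}$ for all $x$ \cite[Theorem 5.5]{blm}. The maximum of $2^s$ such functions therefore has mean at most $\ell\sqrt{2s\log2}$. This proves the lemma.
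\end{proof}

\begin{theorem}\label{thm:memory}
Consider the model \eqref{eq:signal} as $\gamma\to\infty$.
\begin{enumerate}
\item[(a)] A window-limited CUSUM that stores $O(n)$ numbers has $\E_\infty[\tau]\ge\gamma$ and $\DL(\tau)\le(1+o(1))n$.
\item[(b)] Every detector with at most $N/A^8$ bits and $\E_\infty[\tau]\ge\gamma$ satisfies
\[
\DP(\tau)\ge(1+a^{-2}-o(1))\,n\quad\text{if }a>0,\qquad \DP(\tau)/n\to\infty\quad\text{if }a=0 .
\]
\end{enumerate}
The number $N/A^8$ is of order $n^{1-9/(p+1)}$.
\end{theorem}
\begin{proof}
(a) Let $\gamma'=\lceil2\gamma\rceil$. Keep the log-likelihood ratios of the last $\lceil8n\rceil$ candidate change points. Stop when one of them reaches $\log\gamma'$, or at time $\gamma'$ at the latest. Ville's inequality and a union bound give $\Prob_\infty(\tau\le t)\le t/\gamma'$ for $t<\gamma'$. Hence $\E_\infty[\tau]\ge\gamma$. With $T=T_{\log\gamma'}$, we have
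\[
\DL(\tau)\le\E[T]+\gamma'\,\Prob(T>\lceil8n\rceil).
\]
Here $S_t\sim\mathcal N(G(t),2G(t))$, and $G(t)=(At/n)(1+O(t^{-1/2}))$ by \eqref{eq:rs}. Whenever $G(t)>\log\gamma'$,
\[
\Prob(T>t)\le\exp\{-(G(t)-\log\gamma')^2/(4G(t))\}.
\]
Summing over $t\ge(1+\varepsilon)n$, for any fixed $\varepsilon>0$, gives $\E[T]\le(1+o(1))n$. At $t=\lceil8n\rceil$, the bound is $\gamma^{-49/32+o(1)}=o(1/\gamma')$.

(b) Fix $D>0$ with $Da^2/2<1$. It suffices to prove that $\DP(\tau)\ge(D-o(1))AN$. Put
\[
L=\lfloor DA\rfloor,\qquad m=LN,\qquad M=\lfloor N/A\rfloor.
\]
Take $\nu$ from Lemma~\ref{lem:quiet}, which does not use the ordering, and condition on $\tau\ge\nu$. The state at time $\nu-1$ then has the same law under $\Prob_\infty$ and under each $\Prob_{\nu+k}$, $k\ge0$. It is independent of the later observations. Let $\mathcal A$ be the event of an alarm during the next $m$ observations.

Under $\Q$, let these observations be i.i.d.\ $\mathcal N(a/\sqrt N,1)$. The log-likelihood ratio of $\Q$ to $\Prob_\infty$ has mean $a^2L/2$ and variance $a^2L$ under $\Q$. For a small fixed $\varepsilon>0$, a change of measure gives
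\[
\Q(\mathcal A)\le e^{(1-\varepsilon)A}\,m/\gamma+o(1)=o(1).
\]

For $0\le k<M$, let $u_k\in\mathbb R^m$ have coordinates $N^{-1/2}\epsilon_{t-k}$ for $k\le t<m$, and zero for $0\le t<k$. Let $\Q_k$ be $\Q$ with $u_k$ added to the mean. The vector $\sum_k\alpha_ku_k$ is a restriction of the convolution of $\alpha$ with $N^{-1/2}(\epsilon_j)_{j<m}$. Parseval's identity and \eqref{eq:rs} give
\[
\Big|\sum_k\alpha_ku_k\Big|\le5\sqrt L\,|\alpha| .
\]

Cut the $m$ observations into $L$ blocks of length $N$. The restrictions of the $u_k$ to one block satisfy the hypotheses of Lemma~\ref{lem:message} with $\rho=5\sqrt L$. Let $\Q_k^l$ follow $\Q$ on the first $l$ blocks and $\Q_k$ on the others. The laws $\Q_k^{l-1}$ and $\Q_k^l$ differ only on block $l$. Under both, the state before that block has the same law, which does not depend on $k$.

Apply the lemma to the state after block $l$, regarding the earlier state as part of the randomization. Subsequent updates cannot increase the total variation distance. Summing over $l$, with $\lambda=A^{3/2}$ and $s/M\le2A^{-7}$, gives
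\[
\frac1M\sum_{k<M}|\Q_k(\mathcal A)-\Q(\mathcal A)|\le L\Big(\frac e\lambda+5\lambda\sqrt{\frac{Ls}M}\Big)=O(A^{-1/2}).
\]
Thus $\Q_k(\mathcal A)=o(1)$ for some $k<M$.

On the $m$ observations, $\Prob_{\nu+k}$ differs from $\Q_k$ only in the first $k$ means, each by $a/\sqrt N$. Their total variation distance is at most $a\sqrt{k/N}\le a/\sqrt A$. Therefore
\[
\Prob_{\nu+k}(\tau\ge\nu+m\mid\tau\ge\nu+k)\ge\Prob_{\nu+k}(\tau\ge\nu+m\mid\tau\ge\nu)=1-o(1).
\]
It follows that $\DP(\tau)\ge(1-o(1))(m-M)=(D-o(1))AN$.
\end{proof}

For $a>0$, the bound $(1+a^{-2})n=2AN/a^2$ is the first-order delay for the constant shift $a/\sqrt N$. A detector with little memory thus gains nothing from the known signs.

\section{Conclusions}

We showed that the likelihood ratio ordering of an exploding process makes optimal detection recursive. One real number is enough for first-order optimality under both minimax criteria. Three real numbers and a counter are enough to come within a constant of the minimax delay. Without the ordering, nearly the whole window can be necessary.

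Two limits of these results should be noted. For Lorden's criterion, we proved a bounded excess delay only when $v_j$ is bounded; for unbounded growth, our guarantee is of first order. Also, the memory lower bound concerns weak signals that depend on $\gamma$, and it makes no claim about a fixed signal of constant strength. Whether a recursion of fixed dimension can have bounded Lorden excess for every exploding process remains open.

\end{document}
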